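\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Thresholds for Likelihood Inference with Linear Multivariate Representations of Marked Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A marked Hawkes process can be fitted by cutting the mark space into $K$ cells and maximising the likelihood of a $K$-variate Hawkes process. We determine how $K$ must grow with the observation time $T$ for the resulting confidence intervals and tests to be valid. We assume a stationary process with marks in an interval, positive Lipschitz coefficients, a kernel that is a linear combination of finitely many known shapes with exponential tails, and $T^\eta\le K\le T^{1/2-\eta}$. In this setting the estimator is uniformly consistent. Its branching ratio and its Lipschitz linear functionals are asymptotically normal and efficient if $T^{1/4}\ll K\ll T^{3/8}$, and examples with one shape show that both conditions are necessary for this conclusion. The exponent $3/8$ arises because the usual bias of order $K^2/T$ cancels, leaving a bias of order $K^4/T^2$, which we compute. A split-sample correction removes the restriction $K\ll T^{3/8}$. The chi-squared likelihood ratio test of mark separability has the correct asymptotic level if and only if $K\ll T^{1/3}$.
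\end{abstract}

\section{Introduction}

In many applications of the Hawkes process \cite{Hawkes} each event carries a mark, such as the magnitude of an earthquake or the volume of an order. Two questions are regularly put to such data. The first is how close the process is to instability, as measured by its branching ratio. The second is whether it is mark separable, that is, whether the next mark is independent of the past. The ETAS model of seismology \cite{Ogata88} assumes separability, and tests of this assumption were proposed in \cite{Schoenberg}.

A convenient way to avoid the assumption is to partition the marks into $K$ cells and treat each cell as a component of a multivariate Hawkes process. Bacry and Muzy \cite{BM} combined this device with moment methods. Davis, Kresin, Baeumer and Wang \cite{DKBW} combined it with maximum likelihood and called the fitted model a \emph{multivariate representation}. They proved that such representations approximate the marked intensity as $K\to\infty$, and gave conditions for stationarity and identifiability. They examined the estimator by simulation only, and pointed to its asymptotic distribution as the missing step towards a test of separability.

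The difficulty is that $K$ must grow with $T$, and the number of parameters is $p\asymp K^2$. Likelihood theory for point processes \cite{Ogata78}, including its versions for marked Hawkes processes \cite{BDS,Clinet} and recent work on estimating equations \cite{DK}, keeps $p$ fixed. The semiparametric efficiency theory of Duverger and Rousseau \cite{DR} allows nonparametric kernels but fixes the number of components. Oracle inequalities for penalised estimators \cite{HRR} give error bounds rather than limit laws.

For independent observations, the classical condition for asymptotic normality with $p$ parameters and $N$ observations is $p^2=o(N)$, up to logarithms \cite{HS,Portnoy}. It reflects a bias of order $p/N$, and for general estimating equations a bias correction is needed to pass it \cite{LSMDW}. In our problem this condition reads $K\ll T^{1/4}$. However, the discretisation bias has order $K^{-2}$ and is negligible only when $K\gg T^{1/4}$. The usual reasoning therefore leaves no admissible value of $K$.

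\subsection{Our contribution}

We show that admissible values exist, and find their exact range. We treat scalar marks and representations that are linear in their parameters, under Assumptions A1--A3 below. These require known kernel shapes with exponential tails, positive Lipschitz coefficients, and $T^\eta\le K\le T^{1/2-\eta}$. Within this range we obtain the following.

\begin{center}
\begin{tabular}{ll}
\hline
Property & Condition on $K$\\ \hline
Uniform consistency & none\\
Efficient normal limits for functionals & $T^{1/4}\ll K\ll T^{3/8}$ (sharp)\\
The same after a split-sample correction & $T^{1/4}\ll K$\\
Correct level of the $\chi^2$ test of separability & $K\ll T^{1/3}$ (sharp)\\ \hline
\end{tabular}
\end{center}

Thus the uncorrected estimator tolerates $p=o(N^{3/4})$ parameters, with no sparsity assumption. The proofs rest on an expansion of the estimator to arbitrary order, uniform in $K$, in which every cycle of a diagram costs one factor $K^2/T$.

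Several ingredients have classical antecedents. In fixed dimension, the first-order bias of a generalised linear model vanishes for the identity link \cite{CM}. Higher-order biases are treated in \cite{SB}, and the mean of the likelihood ratio statistic in \cite{Lawley}. Our threshold for the test corresponds to Portnoy's condition $p^{3/2}=o(N)$ for exponential families \cite{Portnoy}; see also \cite{FZZ,HMZX}. Bounding a diagram through a spanning tree is standard in field theory \cite{Salmhofer}, and our correction is the split-sample jackknife, as in \cite{DJ}. What is new, to our knowledge, is the control of all orders for dependent events in growing dimension, the exponent $3/8$, and the resulting inference for marked Hawkes processes.

Section \ref{sec:notation} sets out the model. Section \ref{sec:results} states the results, Section \ref{sec:examples} works out the examples that prove sharpness, and Section \ref{sec:conclusion} discusses limitations. Complete proofs of the theorems are in the appendices.

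\section{Marked Hawkes Processes and Their Representations}\label{sec:notation}

Events are pairs $(t_n,M_n)\in\R\times[0,1]$. Fix probability densities $g_1,\dots,g_L$ on $(0,\infty)$. A parameter $\theta=(\nu,\alpha_1,\dots,\alpha_L)$ consists of a function $\nu$ on $[0,1]$ and functions $\alpha_l$ on $[0,1]^2$, and determines
\begin{equation}\label{eq:model}
\lambda_\theta(t,y)=\nu(y)+\sum_{t_n<t}\sum_{l=1}^L\alpha_l(y,M_n)\,g_l(t-t_n).
\end{equation}
We regard $\theta$ as one function on the disjoint union of an interval and $L$ squares. Integrals such as $\int w\theta$ and norms $\norm{\theta}_s$ refer to Lebesgue measure on this set. The \emph{branching ratio} $\rho(\theta)$ is the spectral radius of the operator $\KK_\theta$ on $L^2[0,1]$ with kernel $\sum_l\alpha_l(y,x)$. The parameter is \emph{separable} if $\nu(y)=\Lambda f(y)$ and $\alpha_l(y,x)=f(y)\xi_l(x)$ for some density $f$.

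The true parameter is $\theta^*$. The following assumptions are in force throughout.
\begin{itemize}
\item[A1.] The $g_l$ are known and linearly independent in $L^1$, and $g_l(t)\le Ce^{-ct}$ for some $c,C>0$.
\item[A2.] All components of $\theta^*$ are strictly positive and Lipschitz, and $\rho(\theta^*)<1$.
\item[A3.] $T\to\infty$, and $K=K_T$ satisfies $T^\eta\le K\le T^{1/2-\eta}$ for some $\eta>0$.
\end{itemize}
We observe on $[0,T]$ the stationary process with conditional intensity $\lambda=\lambda_{\theta^*}$, constructed as a Poisson cluster process \cite{HO}. Its mean event rate is $\bar\lambda$. We write $U\ll V$ for $U/V\to0$.

Let $A_1,\dots,A_K$ be consecutive intervals of length $1/K$ partitioning $[0,1]$. The multivariate representation is the model \eqref{eq:model} with $\nu$ constant on each $A_i$ and $\alpha_l$ constant on each $A_i\times A_j$. For $L=2$ it is the representation of \cite{DKBW} with the kernel family $g(t;\beta_{ij})=\beta_{ij}g_1(t)+(1-\beta_{ij})g_2(t)$.

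We identify such a step function with a vector of $p=K+LK^2$ coefficients, indexed by $a=(i,0)$ or $a=(i,j,l)$. We call $i$ the \emph{row} of $a$. The cell of $a$ has measure $m_a=K^{-1}$ or $m_a=K^{-2}$, respectively. For step functions $\lambda_\theta=\theta\cdot\tilde X$, where
\[
\tilde X_{i0}(t,y)=\chi_{A_i}(y),\qquad \tilde X_{ijl}(t,y)=\chi_{A_i}(y)\sum_{t_n<t}\chi_{A_j}(M_n)g_l(t-t_n).
\]
Let $X$ be the same vector with the unobserved events before time $0$ omitted. The maximum likelihood estimator $\hat\theta$ maximises
\begin{equation}\label{eq:lik}
\LL(\theta)=\sum_{0<t_n\le T}\log\big(\theta\cdot X(t_n,M_n)\big)-\int_0^T\!\!\int_0^1\theta\cdot X(t,y)\,dy\,dt
\end{equation}
over $[0,\infty)^p$. The representation is in general misspecified. Its population target $\theta_K$ is the maximiser of $\E\int_0^1(\lambda\log\lambda_\theta-\lambda_\theta)(0,y)\,dy$ over step functions. We write $\bar\theta$ for the vector of cell averages of $\theta^*$.

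The constants in our results are built from the following objects. Put $\tilde z=\tilde X/(\theta_K\cdot\tilde X)$ and define a measure $P$ on $\R^p$, of total mass $\bar\lambda$, by
\[
P(\varphi)=\E\int_0^1\varphi(\tilde z(0,y))\,\lambda(0,y)\,dy.
\]
Set
\begin{equation}\label{eq:Pi}
H=P(zz^\top),\qquad G=H^{-1},\qquad \Pi(z,z')=z^\top Gz',\qquad h(z)=\Pi(z,z).
\end{equation}
Then $\Pi$ is the kernel of the orthogonal projection of $L^2(P)$ onto linear functions, and $h$ is the leverage of an event. Lemma \ref{lem:info} shows that $\theta_K$ and $G$ are well defined for large $K$. For a bounded function $v$ let
\begin{align*}
I_1(v)&=\int v(z)h(z)^2, & I_2(v)&=\iint v(z)\Pi(z,z')^3,\\
I_3(v)&=\iint v(z)\Pi(z,z')^2h(z'), & I_4(v)&=\iiint v(z)\Pi(z,z')\Pi(z,z'')\Pi(z',z'')^2,
\end{align*}
where every variable is integrated against $P$.

\section{Results}\label{sec:results}

\subsection{Consistency}

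\begin{theorem}[Consistency]\label{thm:cons}
Under A1--A3, $\norm{\theta_K-\bar\theta}_\infty=O(K^{-2})$. There are $c,C>0$ such that, with probability tending to one, $\hat\theta$ is unique, has positive coordinates, and satisfies
\[
cKT^{-1/2}\le\norm{\hat\theta-\theta_K}_2\le CKT^{-1/2}.
\]
Moreover $\norm{\hat\theta-\theta_K}_\infty=O_P(KT^{-1/2+s})$ for every $s>0$. In particular $\norm{\hat\theta-\theta^*}_\infty\to0$ in probability.
\end{theorem}

\begin{proof}[Proof Sketch]
We solve the score equation as a formal series in the centred derivatives of $\LL$. Its $r$th term is a sum over trees and has size $(K/\sqrt T)^r$ in every coordinate, up to logarithms. A long partial sum solves the equation so accurately that concavity forces $\hat\theta$ to lie next to it. See Appendix \ref{app:cons}.
\end{proof}

\subsection{Functionals and the Branching Ratio}

We consider two kinds of functional. The first is $\psi(\theta)=\int w\theta$, where $w\ne0$ is Lipschitz; the total background rate is an example. The second is $\psi=\rho$. In that case $w$ denotes the gradient at $\theta^*$. It vanishes on the interval and equals $\phi'(y)\phi(x)$ on each square, where $\phi,\phi'$ are positive right and left eigenfunctions of $\KK_{\theta^*}$ with $\int\phi\phi'=1$.

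The Fisher information per unit time in the direction $u$, and the information bound for $\psi$ when the marks are observed exactly, are
\[
\mathcal I(u)=\E\int_0^1\frac{\lambda_u(0,y)^2}{\lambda(0,y)}\,dy,\qquad \sigma^2=\sup_{0\neq u\in L^2}\frac{(\int wu)^2}{\mathcal I(u)}.
\]
We call an estimator $\hat\psi$ \emph{efficient} if $\sqrt T(\hat\psi-\psi(\theta^*))\Rightarrow N(0,\sigma^2)$. Let $\mathbf w\in\R^p$ be the vector of integrals of $w$ over the cells, and put
\begin{equation}\label{eq:J}
v(z)=z^\top G\mathbf w,\qquad J_K=I_1(v)-I_2(v)-I_3(v)+I_4(v).
\end{equation}

\begin{theorem}[Asymptotic distribution]\label{thm:clt}
Under A1--A3, for either kind of functional, $0<\sigma^2<\infty$, $J_K=O(K^4)$, and
\begin{equation}\label{eq:main}
\psi(\hat\theta)-\psi(\theta^*)=\frac{\sigma Z_T}{\sqrt T}+\Delta_T-\frac{J_K}{T^2}+o_P\Big(\frac{K^4}{T^2}\Big),
\end{equation}
where $Z_T\Rightarrow N(0,1)$ and $\Delta_T=O_P(K^{-2})$. For linear $\psi$ one can take $\Delta_T=\psi(\theta_K)-\psi(\theta^*)$. The variance estimate
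$\hat\sigma^2=T\,\nabla\psi(\hat\theta)^\top\{-\nabla^2\LL(\hat\theta)\}^{-1}\nabla\psi(\hat\theta)$
converges in probability to $\sigma^2$.
\end{theorem}

\begin{proof}[Proof Sketch]
Every tree in the expansion lives in a single row, and two nearby events rarely share a row. The mean of a tree can therefore be computed as if the events were Poisson, at a relative cost of about $1/K$. In that calculation the quadratic term has mean zero, and the cubic and quartic terms contribute $2J_K/T^2$ and $-3J_K/T^2$. Only the linear term fluctuates on the scale $T^{-1/2}$. See Appendix \ref{app:clt}.
\end{proof}

\begin{corollary}[The admissible range]\label{cor:window}
Assume A1--A3. If
\begin{equation}\label{eq:window}
T^{1/4}\ll K\ll T^{3/8},
\end{equation}
then $\psi(\hat\theta)$ is efficient for both kinds of functional, and Wald intervals have their nominal asymptotic coverage. Conversely, let $L=1$, with any shape satisfying A1. If \eqref{eq:window} fails, there are a parameter $\theta^*$ satisfying A2 and a Lipschitz linear functional for which $\sqrt T(\psi(\hat\theta)-\psi(\theta^*))$ has no centred normal limit. If the upper condition fails, the same is true of the branching ratio.
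\end{corollary}

The first assertion is immediate from \eqref{eq:main}. The converse is proved in Section \ref{sec:examples}.

\begin{remark}
The two bias orders $K^{-2}$ and $K^4/T^2$ agree at $K\asymp T^{1/3}$. Cells of this size were suggested in \cite{DKBW} for processes without excitation, by analogy with histograms. Corollary \ref{cor:window} justifies that choice for inference on functionals in the presence of excitation.
\end{remark}

Because the expansion holds to every order, the upper condition can be removed. Cut $[0,T]$ into $s$ equal intervals, fit the representation with the same $K$ on each, and let $\hat\theta^{(s)}$ be the average of these $s$ estimates.

\begin{corollary}[Bias correction]\label{cor:jack}
Assume A1--A3 and $K\gg T^{1/4}$. Fix an integer $n>1/(4\eta)$ and put $\check\theta=\sum_{s=1}^n(-1)^{s-1}\binom ns\hat\theta^{(s)}$. Then $\psi(\check\theta)$ is efficient for both kinds of functional.
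\end{corollary}

The proof is at the end of Appendix \ref{app:clt}.

\subsection{Testing Mark Separability}

Let $\mathrm{LR}$ be twice the difference between $\LL(\hat\theta)$ and the supremum of $\LL$ over separable nonnegative step functions. The two models differ in dimension by $d=LK(K-1)$. The $\chi^2$ test rejects separability when $\mathrm{LR}$ exceeds the upper quantile of $\chi^2_d$ at a fixed nominal level in $(0,1)$. Put
\[
B_K=\tfrac12I_1(1)-\tfrac13I_2(1).
\]

\begin{theorem}[Separability]\label{thm:test}
Assume A1--A3.
\begin{itemize}
\item[(i)] We have $p^2/(6\bar\lambda)\le B_K\le CK^4$. If $\theta^*$ is separable, then
\[
\mathrm{LR}=d+\sqrt{2d}\,Z_T+(1+o_P(1))\frac{B_K}{T},\qquad Z_T\Rightarrow N(0,1).
\]
Hence, for every separable $\theta^*$, the rejection probability of the $\chi^2$ test tends to the nominal level if and only if $K\ll T^{1/3}$. It tends to one if $K\gg T^{1/3}$.
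\item[(ii)] Let the data be generated by parameters $\theta^*_T$ that have bounded Lipschitz constants and converge uniformly to $\theta^*$. If the $L^2$ distance from $\theta_T^*$ to the separable parameters is $\gg K^{-1}+(K/T)^{1/2}$, then the rejection probability tends to one.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
The maximised likelihood also expands into trees. The quadratic term gives the normal limit, and the means of the next two terms give $B_K/T$. The separable likelihood splits into two smaller linear models, to which the same expansion applies. See Appendix \ref{app:test}.
\end{proof}

In particular, for any separation $\gg T^{-1/3}$ in (ii), some choice of $K$ gives both the correct level and power tending to one.

\section{Exact Study of Two Examples}\label{sec:examples}

We now prove the converse in Corollary \ref{cor:window}. Let $L=1$ and $g=g_1$, and fix $\Lambda>0$ and $\rho\in(0,1)$.

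\begin{example}[Too few cells]
Take $\nu(y)=\Lambda(y+\frac12)$, $\alpha(y,x)=\rho(y+\frac12)$ and $\psi(\theta)=\int_0^1y\nu(y)\,dy$. The average of $\lambda(t,\cdot)$ over each cell equals $\lambda_{\bar\theta}$, so $\theta_K=\bar\theta$. Therefore $\Delta_T=-\Lambda/(12K^2)$. Along any subsequence with $K=O(T^{1/4})$, the term $\sqrt T\Delta_T$ stays away from zero while $K^4T^{-3/2}\to0$. By \eqref{eq:main} there is no centred normal limit.
\end{example}

\begin{example}[Too many cells]
Take $\nu\equiv\Lambda$ and $\alpha\equiv\rho$. The marks are then independent, uniform and independent of the times, as in the simulation design of \cite{DKBW}, and $\theta_K=\theta^*$. The branching ratio and the linear functional $\iint\alpha$ have the same $w$. We compute the limit of $J_K/K^4$.

Working at time $0$, write
\[
S=\sum_{t_n<0}g(-t_n),\quad \lambda=\Lambda+\rho S,\quad \zeta_n=\frac{g(-t_n)}{\lambda},\quad s_r=\sum_{t_n<0}\zeta_n^r,\quad \langle Y\rangle=\E[\lambda Y].
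\]
Under $P$ the row and the cells of past events are independent and uniform, and the times are weighted by $\lambda$. The equation $P(zv)=\mathbf w$ is solved by $v=(c_0+c_1S)/\lambda$, where $c_0,c_1$ are determined by $\E v=0$ and $\E[vS]=1$. Thus $v$ does not depend on $K$.

The kernel $\Pi$ vanishes between different rows. Within a row, equation \eqref{eq:Gdiag} of Appendix \ref{app:cons} gives
\[
\Pi(z,z')=\frac{K^2}{\langle s_2\rangle}\sum_{n,n'}\zeta_n\zeta'_{n'}\,\mathbf 1\{M_n,M'_{n'}\text{ share a cell}\}+O(K),
\]
uniformly, since $\sum_n\zeta_n\le1/\rho$. Insert this into $I_1,\dots,I_4$. Each independent coincidence of rows or cells has probability $1/K$. Terms containing the remainder are therefore $O(K^3)$. In the terms of order $K^4$, all factors joining different histories use one and the same event from each history, and each factor $h$ contributes $K^2s_2/\langle s_2\rangle$. Hence
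\[
\frac{J_K}{K^4}\longrightarrow j(\rho)=\frac{\langle vs_2^2\rangle}{\langle s_2\rangle^2}-\frac{\langle vs_3\rangle\langle s_3\rangle}{\langle s_2\rangle^3}-\frac{\langle vs_2\rangle\langle s_2^2\rangle}{\langle s_2\rangle^3}+\frac{\langle vs_2\rangle\langle s_3\rangle^2}{\langle s_2\rangle^4}.
\]

As $\rho\downarrow0$, the processes can be coupled so as to decrease to their Poisson immigrants. Since $\lambda\ge\Lambda$, every integrand is bounded by a polynomial in $S$, and dominated convergence applies. Put $\gamma_r=\int g^r$. In the limit $v=(S-\Lambda)/(\Lambda\gamma_2)$, and Campbell's formulas give
\begin{gather*}
\langle s_2\rangle=\gamma_2,\qquad \langle s_3\rangle=\frac{\gamma_3}{\Lambda},\qquad \langle s_2^2\rangle=\frac{\Lambda\gamma_2^2+\gamma_4}{\Lambda^2},\\
\langle vs_2\rangle=\frac{\gamma_3}{\Lambda\gamma_2},\qquad \langle vs_3\rangle=\frac{\gamma_4}{\Lambda^2\gamma_2},\qquad \langle vs_2^2\rangle=\frac{\gamma_5+2\Lambda\gamma_2\gamma_3}{\Lambda^3\gamma_2}.
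\end{gather*}
It follows that
\[
j(0+)=\frac{\gamma_3}{\Lambda^2\gamma_2^2}+\frac1{\Lambda^3\gamma_2^3}\int_0^\infty g^3\Big(g-\frac{\gamma_3}{\gamma_2}\Big)^2dt>0.
\]
Fix $\rho>0$ small enough that $j(\rho)>0$. Along any subsequence with $K\ge cT^{3/8}$, the term $J_KT^{-3/2}$ stays away from zero while $\sqrt T\Delta_T\to0$ in probability, so there is no centred normal limit. More precisely, if $K/T^{3/8}\to\kappa\in(0,\infty)$, then
\[
\sqrt T\big(\rho(\hat\theta)-\rho\big)\Rightarrow N\big(-\kappa^4j(\rho),\sigma^2\big).
\]
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under A1--A3, the ordinary likelihood output of a multivariate Hawkes fit gives efficient inference about the underlying marked process when $T^{1/4}\ll K\ll T^{3/8}$. A single partition with $T^{1/4}\ll K\ll T^{1/3}$ serves both for confidence intervals and for testing separability.

Three restrictions deserve further work. The cancellation of the first-order bias uses linearity in the parameters, and we make no claim for representations in which each pair of cells has its own estimated exponential rate. Our cumulant bounds use exponential tails, and so exclude untapered power laws. Finally, we have treated only scalar marks. In higher dimensions the discretisation bias decays more slowly in $K$, and smoother bases than step functions are likely to be needed.

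\appendix

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

Constants $c,C>0$ do not depend on $K$ or $T$. They can be chosen uniformly over true parameters with bounded Lipschitz constants in a small uniform neighbourhood of $\theta^*$. We write $U\lesssim V$ for $U\le C(\log T)^CV$.

For use in Appendix \ref{app:test} we treat three likelihoods of the form \eqref{eq:lik} together.
\begin{itemize}
\item The \emph{full model} is that of Section \ref{sec:notation}. Its rows $A_i$ have length $\omega=1/K$.
\item The \emph{ground model} has the single row $[0,1]$, so $\omega=1$. The marks of past events are still sorted into $K$ cells.
\item The \emph{mark model} has $K$ rows and only the background indices $(i,0)$.
\end{itemize}
In each model $m_a=\omega$ for a background index and $m_a=\omega/K$ otherwise, and $p,\bar\theta,\theta_K,P,H,G$ are defined as before. Put
\[
m_*=\min_am_a,\qquad \eps^2=\frac1{Tm_*}.
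\]
In the full model $m_*=K^{-2}$ and $\eps=K/\sqrt T$. In the other two $m_*=1/K$. Always $\eps\le T^{-\eta}$, so any positive power of $\eps$ or of $1/K$ absorbs logarithmic factors.

\subsection{Moments and information}

\begin{lemma}\label{lem:mom}
The process has bounded factorial moment densities of every order on $\R\times[0,1]$. For $t\ge s$, the mean rate at time $t$ of events from clusters begun before $s$ is at most $Ce^{-c(t-s)}$.
\end{lemma}

\begin{proof}
Let $k(y,x,t)=\sum_l\alpha_l^*(y,x)g_l(t)$, and let $\Psi=\sum_{n\ge1}k^{*n}$ be the density of descendants of an event. The kernel of $\KK_{\theta^*}$ is bounded and $\rho(\theta^*)<1$, so some power of $\KK_{\theta^*}$ is a strict contraction on $L^\infty$. For small $c$ the same holds for the operator $\KK_c$ with kernel $\int e^{ct}k\,dt$. Since $e^{ct}k^{*(n+1)}\le C\norm{\KK_c^n}_{\infty\to\infty}$, we get $\Psi(y,x,t)\le Ce^{-ct}$. This proves the second assertion and bounds the mean intensity.

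For the first assertion we use the tree description of Hawkes moments \cite{JHR}. Group $r$ distinct events by cluster. In each group form the tree made of the given events and their most recent common ancestors. There are finitely many shapes. By the Mecke formula, applied in each generation, a tree contributes at most the mean intensity at its root times one factor $\Psi$ per edge, integrated over the added ancestors. For each added ancestor keep one edge to a descendant, and bound all other factors by constants. Integrating out the added ancestors, oldest first, leaves a constant.
\end{proof}

We use the lemma as follows. A product of a fixed number of sums over events, with exponentially decaying weights in time, has bounded expectation. If $r$ distinct events in the sums are required to have marks in prescribed cells, the expectation is $O(K^{-r})$.

\begin{lemma}\label{lem:info}
In each model, for large $K$, $\theta_K$ exists, is unique and satisfies $c\le\theta_K\le C$. Moreover
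\begin{equation}\label{eq:G}
c\norm u_2^2\le u^\top Hu\le C\norm u_2^2,\qquad \max_a\sum_b|G_{ab}|m_b\le C.
\end{equation}
In the full and ground models, $\norm{\theta_K-\bar\theta}_\infty\le CK^{-2}$.
\end{lemma}

\begin{proof}
In the mark model, $\theta_K$ consists of the cell averages of the mean intensity and $H=\operatorname{diag}(m_a/\theta_{K,a})$, so the claims hold. Consider the other two models, at time $0$. For $\theta$ bounded above and below by positive constants let
\[
U(\theta)=\E\int\tilde X\Big(\frac{\lambda}{\theta\cdot\tilde X}-1\Big)dy,\qquad H(\theta)=-\nabla U(\theta)=\E\int\frac{\lambda\,\tilde X\tilde X^\top}{(\theta\cdot\tilde X)^2}\,dy.
\]
We first prove \eqref{eq:G} for every such $H(\theta)$. This matrix is block diagonal over rows. Also $\lambda/(\theta\cdot\tilde X)^2\asymp1/(1+S)$, where $S=\sum_{t_n<0}\sum_lg_l(-t_n)$.

\emph{Coercivity.} In a fixed row, $u\cdot\tilde X$ equals $Y=u_0+\sum_{t_n<0}\varphi(-t_n,M_n)$, where $\varphi(t,x)=\sum_lu_l(x)g_l(t)$. Choose $t_0$ such that the $g_l$ are linearly independent on $[0,t_0]$. The childless immigrants in $[-t_0,0)$ form a Poisson process with intensity between two positive constants, independent of all other events. Let $Y',S'$ be the values of $Y,S$ without them. Considering the cases of no such immigrant and of exactly one,
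\[
\E\frac{Y^2}{1+S}\ge c\,\E\frac{Y'^2+\int_0^{t_0}\int_0^1(Y'+\varphi)^2}{1+S'}\ge c\int_0^{t_0}\!\!\int_0^1\varphi^2\ge c\sum_l\int_0^1 u_l^2.
\]
Lemma \ref{lem:mom} gives $\E(Y-u_0)^2\le C\sum_l\int u_l^2$. Hence the left side also controls $u_0^2$, and it is at most $C(u_0^2+\sum_l\int u_l^2)$. This proves the first part of \eqref{eq:G}.

\emph{The inverse.} Write $H=H^0+H^1$. Here $H^0$ contains the diagonal background entries and those terms of $\tilde X_{ijl}\tilde X_{ijl'}$ in which both factors use the same event. It is block diagonal with blocks of size $1$ or $L$. By Lemma \ref{lem:mom} and the one-immigrant argument above, each block lies between $cm_aI$ and $Cm_aI$. Lemma \ref{lem:mom} also gives $|H^1_{ab}|\le Cm_am_b/\omega$ within a row.

Suppose that $|(Hu)_a|\le m_a$ for all $a$. Coercivity and the Cauchy--Schwarz inequality give $\sum_bm_b|u_b|\le C\omega$ over each row. Thus $|(H^1u)_a|\le Cm_a$, so $|(H^0u)_a|\le Cm_a$ and $\norm u_\infty\le C$. This is the second part of \eqref{eq:G}. The identity $G=(H^0)^{-1}-(H^0)^{-1}H^1G$ now also gives
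\begin{equation}\label{eq:Gdiag}
\big|G_{ab}-(H^0)^{-1}_{ab}\big|\le C/\omega.
\end{equation}

\emph{The target.} The average of $\lambda-\bar\theta\cdot\tilde X$ over a row has the form $\sum_{t_n<0}\sum_le_l(M_n)g_l(-t_n)$, where $|e_l|\le C/K$ and $e_l$ has mean zero on every cell. Number the events backwards from time $0$. Condition on all their times, on all marks except $M_n$, and on the cell of $M_n$. This fixes $\tilde X$. Apply the likelihood formula \cite[Proposition 7.3.III]{DVJ} on a bounded window containing $t_n$, given the earlier history. The conditional density of $M_n$ on its cell is proportional to
\[
\prod_{t_n\le t_k<0}\lambda(t_k,M_k)\,\exp\Big(-\int_{t_n}^0\!\int_0^1\lambda\,dy\,dt\Big).
\]
By A1 and A2, its logarithm is Lipschitz in $M_n$ with constant $CV_n$, where $V_n=1+\sum_{t_n<t_k<0}e^{-c(t_k-t_n)}$. Its total variation distance from the uniform density is therefore at most $CV_n/K$, and the conditional mean of $e_l(M_n)$ is $O(V_nK^{-2})$. By Lemma \ref{lem:mom},
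\[
|U_a(\bar\theta)|\le CK^{-2}\,\E\Big[\int\tilde X_a\,dy\sum_{t_n<0}e^{ct_n}V_n\Big]\le CK^{-2}m_a.
\]
For small $\norm\delta_\infty$ we have $\sum_b|H_{ab}(\bar\theta+\delta)-H_{ab}(\bar\theta)|\le Cm_a\norm\delta_\infty$. Hence $\delta\mapsto\delta+H(\bar\theta)^{-1}U(\bar\theta+\delta)$ is a contraction of a uniform ball of radius $CK^{-2}$. Its fixed point gives a zero of $U$. By strict concavity this zero is the unique maximiser $\theta_K$, and $H=H(\theta_K)$.
\end{proof}

\subsection{Cumulants and diagrams}

For an array $B=(B_{a_1\dots a_r})$ define
\[
|B|=\sum_{a_1,\dots,a_r}|B_{a_1\dots a_r}|,\qquad \norm B=\max_{s\le r}\max_a\frac1{m_a}\sum_{a_1,\dots,a_r:\,a_s=a}|B_{a_1\dots a_r}|.
\]
Note that $|B|\le C\norm B$. Put $z=X/(\theta_K\cdot X)$, so that $|z|\le C$ and $\theta_K\cdot z=1$. Let $\hat P$ give mass $1/T$ to each observed $z(t_n,M_n)$, and set
\[
P_r=P(z^{\otimes r}),\qquad \Xi_1=T^{-1}\nabla\LL(\theta_K),\qquad \Xi_r=\hat P(z^{\otimes r})-P_r\quad(r\ge2).
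\]
Since $U(\theta_K)=0$, we have $P(z_a)=\E\int\tilde X_a\,dy\le Cm_a$. Thus $\norm{P_r}\le C^r$.

\begin{lemma}\label{lem:cum}
For fixed orders and fixed $q\ge2$,
\[
\norm{\E\,\Xi_r}\lesssim T^{-1},\qquad \norm{\cum(\Xi_{r_1},\dots,\Xi_{r_q})}\lesssim T^{1-q}.
\]
In the full model, the restriction of this cumulant array to tuples whose indices all lie in one row equals $T^{1-q}(P_{r_1+\dots+r_q}+B)$, where $|B|\lesssim1/K$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into $\lceil T\rceil$ equal intervals $Q_b$. Up to a constant, $T\Xi_r$ is the sum of the arrays
\[
W_b=\sum_{t_n\in Q_b}z(t_n,M_n)^{\otimes r}-\mathbf 1\{r=1\}\int_{Q_b}\int_0^1X\,dy\,dt.
\]
By Lemma \ref{lem:mom}, $|W_b|$ has bounded moments of every order. The sum of the absolute entries of $W_b$ with one index fixed at $a$ is at most
\[
W_{b,a}=C\sum_{t_n\in Q_b}\tilde X_a(t_n,M_n)+\int_{Q_b}\int_0^1\tilde X_a\,dy\,dt.
\]
The same lemma gives
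\begin{equation}\label{eq:marg}
\E\big[W_{b_1,a}|W_{b_2}|\cdots|W_{b_q}|\big]\le Cm_a\qquad(q\ge1).
\end{equation}
For instance, when $a=(i,j,l)$ in the full model, the first sum requires two distinct events with marks in $A_i$ and $A_j$.

Let $\ell=\log^2T$. Let $W_b'$ be computed after deleting all clusters begun more than $\ell$ before $Q_b$. The map $X\mapsto z$ is Lipschitz for $|\cdot|$. So Lemma \ref{lem:mom} and H\"older's inequality show that $|W_b-W_b'|$ is $O(e^{-c\ell})$ in each $L^s$, which is smaller than every power of $T$.

If $b_1,\dots,b_q$ split into two groups whose intervals are more than $\ell$ apart, the joint cumulant of the $W'_{b_k}$ vanishes by independence. These tuples are therefore negligible. There remain $O(T\ell^{q-1})$ tuples. For each, expand the cumulant into products of moments and apply \eqref{eq:marg}. This proves the cumulant bound.

Replacing $X$ by $\tilde X$ makes $\Xi_r$ exactly centred, and changes $W_b$ by $O(e^{-cb})$ in each $L^s$. We use this bound for $b>\ell$ and \eqref{eq:marg} for $b\le\ell$. This gives the bound on the mean.

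Finally, the restriction of $W_b$ to row $i$ has total mass at most $C$ times the number of events in $Q_b\times A_i$, plus $K^{-1}$ times a variable with bounded moments. In the moment expansion of a cumulant within row $i$, a product of two or more moments thus has total mass $O(K^{-2})$. So does the part of the single joint moment that involves two distinct events of row $i$, or an integral term. What remains is the part in which all $q$ factors use the same event. Summed over $b$ and $i$, it equals $TP_{r_1+\dots+r_q}$ up to an edge error of total mass $O(1)$. The discarded terms have total mass $O(T\ell^{q-1}/K)$.
\end{proof}

The deletion argument also shows that the variance of a sum of such interval contributions is at most $C\ell$ times the sum of their second moments, up to an error smaller than every power of $T$. We use this twice below.

A \emph{diagram} is a connected multigraph in which a vertex of degree $r$ carries an array of order $r$, with one index for each half-edge. Its \emph{value} is obtained by multiplying these arrays and one factor $G_{ab}$ per edge, and summing over all indices. Its number of \emph{cycles} is the number of edges, minus the number of vertices, plus one. A vertex is \emph{random} if it carries some $\Xi_r$. All other vertices carry deterministic arrays with $\norm B\le C$.

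We also need a Poisson comparison. The symbol $\E^\circ$ denotes expectation when each $\Xi_r$ is replaced by $\Xi(z^{\otimes r})$. Here $\Xi=T^{-1}N^\circ-P$, and $N^\circ$ is a Poisson process on $\R^p$ with mean measure $TP$. These arrays are centred, and their cumulants are exactly $T^{1-q}P_{r_1+\dots+r_q}$.

\begin{lemma}\label{lem:diag}
\begin{itemize}
\item[(a)] Let $V_1,\dots,V_q$, $q\ge1$, be values of fixed diagrams having in total $n$ random vertices and $k$ cycles. Then
\[
|\cum(V_1,\dots,V_q)|\lesssim\eps^{2\lceil n/2\rceil}m_*^{q-1-k}.
\]
This remains true if one deterministic vertex satisfies only $|B|\le C$.
\item[(b)] In the full model, let $V$ be the value of a tree with $n\ge1$ random vertices whose other vertices carry arrays $P_r$ or vectors. Then
\[
|\E V-\E^\circ V|\lesssim\eps^{2\lceil n/2\rceil}/K,\qquad \E^\circ V=\sum_{\lceil n/2\rceil\le j<n}c_jT^{-j},
\]
where $|c_j|\le CK^{2j}$ and, for given $K$, $c_j$ does not depend on $T$.
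\end{itemize}
\end{lemma}

\begin{proof}
First take a diagram with arbitrary deterministic arrays $B_x$, with $k$ cycles, and choose a vertex $o$. We claim that its value is bounded in modulus by
\begin{equation}\label{eq:tree}
Cm_*^{-k}|B_o|\prod_{x\ne o}\norm{B_x}.
\end{equation}
Choose a spanning tree rooted at $o$. On the $k$ other edges use $|G_{ab}|\le C/m_*$, which follows from \eqref{eq:G}. At a leaf $x\ne o$, sum over all its indices except the index $b$ on its tree edge. The result is at most $\norm{B_x}m_b$, and $\sum_b|G_{ab}|m_b\le C$. This removes the leaf. Repeating the step proves \eqref{eq:tree}.

By the formula for cumulants of products \cite{LS}, $\cum(V_1,\dots,V_q)$ is a sum over those partitions of the random vertices that connect the $q$ diagrams. In the term of a partition, each block is merged into one vertex carrying the joint cumulant of its arrays. If the block sizes are $b_1,b_2,\dots$, the merged diagram has $k-q+1+\sum_j(b_j-1)$ cycles. By \eqref{eq:tree} and Lemma \ref{lem:cum}, its value is
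\begin{equation}\label{eq:part}
\lesssim m_*^{q-1-k}\prod_{b_j\ge2}\eps^{2(b_j-1)}\prod_{b_j=1}(\eps^2m_*).
\end{equation}
Since $\sum_j\max(b_j-1,1)\ge\lceil n/2\rceil$, this proves (a). An exceptional vertex is taken as $o$.

In (b), the arrays $G$, $P_r$ and $\Xi_r$ vanish unless all their indices lie in one row. Hence all indices of the tree lie in one row. Partitions with a singleton gain a factor $m_*\le1/K$ in \eqref{eq:part}. In the other partitions, replace the cumulant arrays by their Poisson counterparts one at a time. Each error is a diagram in which one vertex carries the array $B$ of Lemma \ref{lem:cum}. Taking that vertex as $o$ gains the factor $1/K$. The formula for $\E^\circ V$ follows from \eqref{eq:tree} on grouping the partitions by $j=\sum(b_i-1)$.
\end{proof}

\subsection{Expansion of the estimator}

For small $\norm\delta_\infty$ we have $T^{-1}\{\LL(\theta_K+\delta)-\LL(\theta_K)\}=F(1,\delta)$, where
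\[
F(\tau,\delta)=\tau\,\Xi_1\delta+\sum_{r\ge2}\frac{(-1)^{r-1}}r(P_r+\tau\Xi_r)\delta^r.
\]
Here $B\delta^s$ denotes contraction of $s$ indices of $B$ with $\delta$. The equation $\nabla_\delta F=0$ reads
\[
\delta=G\Big\{\tau\sum_{r\ge1}(-1)^{r-1}\Xi_r\delta^{r-1}+\sum_{r\ge3}(-1)^{r-1}P_r\delta^{r-1}\Big\}.
\]
It has a unique formal solution $\sum_{r\ge1}\tau^r\delta_r$, with $\delta_1=G\Xi_1$. By induction, $u\cdot\delta_r$ is a fixed finite linear combination of trees with $r$ random vertices and one leaf carrying $u$. Substituting the solution into $F$ gives a formal series $\sum_{r\ge2}\tau^rF_r$. Each $F_r$ is likewise a combination of trees with $r$ random vertices, and $F_2=\frac12\Xi_1^\top G\Xi_1$.

\begin{lemma}\label{lem:exp}
Fix an integer $R\ge8/\eta$. In each model, with probability tending to one, $\hat\theta$ is unique and positive, and
\[
\Big\|\hat\theta-\theta_K-\sum_{r=1}^R\delta_r\Big\|_\infty\le T^{-2},\qquad \Big|\frac{\LL(\hat\theta)-\LL(\theta_K)}T-\sum_{r=2}^RF_r\Big|\le T^{-2}.
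\]
Also $\norm{\delta_r}_\infty=O_P(T^s\eps^r)$ for all $s>0$, and $-T^{-1}G^{1/2}\nabla^2\LL(\hat\theta)G^{1/2}\to I$ in operator norm, in probability.
\end{lemma}

\begin{proof}
The power $\delta_{r,a}^{2q}$ is a combination of trees with $2qr$ random vertices, joined at a vertex whose array has a single nonzero entry, equal to one. Lemma \ref{lem:diag}(a) gives $\E\delta_{r,a}^{2q}\lesssim\eps^{2qr}$. A union bound with large $q$ gives the estimate for $\norm{\delta_r}_\infty$.

By Lemma \ref{lem:cum}, the variables $\Xi_{1,a}/m_a$ and $(\hat P(z_a)-P(z_a))/m_a=(\Xi_2\theta_K)_a/m_a$ have $2q$th moments $\lesssim\eps^{2q}$. Next, $\tr\{(G\Xi_2)^{2q}\}$ is a diagram with one cycle, so its mean is $\lesssim\eps^{2q}/m_*$. This tends to zero for large $q$. Thus, with probability tending to one,
\[
\norm{\delta_r}_\infty\le T^{-3\eta r/4}\ \ (r\le R),\qquad \norm{\Xi_r}\le C^r\ \ (r\ge1),\qquad \norm{G^{1/2}\Xi_2G^{1/2}}_{\rm op}=o(1).
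\]
We work on this event.

Let $\delta(\tau)=\sum_{r\le R}\tau^r\delta_r$ and $\tau_0=T^{\eta/2}$. On the complex disc $|\tau|\le\tau_0$ we have $\norm{\delta(\tau)}_\infty=o(1)$. So $\partial_aF(\tau,\delta(\tau))$ is analytic there and bounded by $C\tau_0m_a$. It has a zero of order at least $R+1$ at the origin. The Schwarz lemma gives
\[
|\partial_aF(1,\delta(1))|\le C\tau_0^{-R}m_a\le CT^{-4}m_a.
\]
In the same way, Cauchy's estimates give $|F(1,\delta(1))-\sum_{r\le R}F_r|\le CT^{-4}$.

Whenever $\norm\delta_\infty=o(1)$, we have
\[
-\nabla^2_\delta F(1,\delta)=\hat P\big(zz^\top(1+\delta\cdot z)^{-2}\big)=(1+o(1))H
\]
as quadratic forms. This applies on the $L^2$ ball of radius $T^{-3}$ about $\delta(1)$, because $\norm u_\infty\le K\norm u_2$ for step functions. By \eqref{eq:G} and the gradient bound, $F(1,\cdot)$ is smaller on the boundary of this ball than at its centre. It therefore has a strict interior maximum. As $\LL$ is concave, this is the unique global maximum. All the assertions follow.
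\end{proof}

\begin{lemma}\label{lem:quad}
In the ground and mark models, $2TF_2=p+o_P(K)$. In the full model, $(2TF_2-p)/\sqrt{2p}\Rightarrow N(0,1)$. In the full model also $\sqrt T\,\Xi_1=Y^0+Y^1$, where $Y^0$ is centred with covariance $H$ and $\E[Y^{1\top}GY^1]\to0$.
\end{lemma}

\begin{proof}
In each model let $Y^0$ be $T^{-1/2}$ times the integral of $\tilde z$ over $[0,T]\times[0,1]$ against the compensated event measure. By the martingale isometry its covariance is $H$. The remainder $Y^1$ is the sum of
\[
Y'=T^{-1/2}\int_0^T\!\!\int_0^1\tilde X\Big(\frac\lambda{\theta_K\cdot\tilde X}-1\Big)dy\,dt
\]
and an edge term $Y''$ with $\E|Y''|^2\le C/T$. Thus $\E[Y''^\top GY'']\le C\eps^2$.

The vector $Y'$ is centred. In the full and ground models the row average of the bracket is $O(1/K)$. The inner integral for index $a$ then has second moment $O(\omega m_aK^{-2})$. The variance bound after Lemma \ref{lem:cum} gives
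\[
\E[Y'^\top GY']\le C\sum_a\E Y_a'^2/m_a\lesssim p\,\omega K^{-2}\le C/K.
\]
In the mark model the inner integral has second moment $O(K^{-2})$, and the same sum is $\lesssim1$.

Put $t_*=\E[Y^{1\top}GY^1]$. We have shown that $t_*\to0$ in the full model, and that $\sqrt{pt_*}+t_*=o(K)$ in all three. By the Cauchy--Schwarz inequality, $\E[2TF_2]=p+o(K)$. Likewise, with $\Sigma=T\Cov(\Xi_1)$, the trace norm of $G^{1/2}\Sigma G^{1/2}-I$ is $o(K)$.

By Lemma \ref{lem:diag}(a), every cumulant of $2TF_2$ is $\lesssim1/m_*$. In the two small models this makes the variance $\lesssim K$, which proves the first claim. In the full model, the pair partitions contribute $2\tr\{(G\Sigma)^2\}=2p+o(K^2)$ to the variance. By \eqref{eq:part} the other partitions contribute $\lesssim\eps^2K^2$. After division by $\sqrt{2p}$, the cumulants of order $q\ge3$ are $\lesssim K^{2-q}\to0$. The method of moments gives the normal limit.
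\end{proof}

Theorem \ref{thm:cons} now follows. By \eqref{eq:G} and Lemma \ref{lem:quad},
\[
\norm{\delta_1}_2^2\asymp\delta_1^\top H\delta_1=2F_2=(1+o_P(1))\,p/T.
\]
By Lemma \ref{lem:exp}, the other terms of $\hat\theta-\theta_K$ are $o_P(\eps)$ uniformly. The remaining claims follow from Lemmas \ref{lem:info} and \ref{lem:exp}, together with $\norm{\bar\theta-\theta^*}_\infty\le C/K$. \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

We work in the full model. Since $\norm{\mathbf w}\le\norm w_\infty$, \eqref{eq:G} gives $\norm{G\mathbf w}_\infty\le C$. Each $I_k(v)$ is a deterministic diagram with two cycles, so $J_K=O(K^4)$ by \eqref{eq:tree}.

\paragraph{Fluctuations.}
Since $\norm{\theta_K-\theta^*}_\infty=O(1/K)$, we have $u^\top Hu=(1+O(1/K))\mathcal I(u)$ for step functions $u$. The form $\mathcal I$ is bounded on $L^2$ by Lemma \ref{lem:mom}. It is coercive by \eqref{eq:G} and approximation by step functions. Hence $0<\sigma^2<\infty$, and
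\[
\mathbf w^\top G\mathbf w=\sup_{u\text{ step}}\frac{(\int wu)^2}{u^\top Hu}\longrightarrow\sigma^2.
\]
By Lemma \ref{lem:quad}, the mean of $\sqrt T\,\mathbf w\cdot\delta_1$ tends to zero and its variance tends to $\sigma^2$. By Lemma \ref{lem:cum}, its cumulant of order $q\ge3$ is $\lesssim T^{1-q/2}$. So it converges in law to $N(0,\sigma^2)$. For $r\ge2$, Lemma \ref{lem:diag}(a) bounds the variance of $\mathbf w\cdot\delta_r$ by $\lesssim\eps^{2r}K^{-2}=\eps^{2r-2}/T$, which is $o(1/T)$.

\paragraph{Means.}
By Lemma \ref{lem:diag}(b), $\E$ may be replaced by $\E^\circ$ in $\mathbf w\cdot\delta_r$ with an error $\lesssim\eps^2/K=K/T$, which is $o(T^{-1/2})$. The terms with $r\ge5$ have Poisson mean $O(\eps^6)$. It remains to compute the first four.

In the Poisson comparison put $D(z)=\delta\cdot z$ and $D_r(z)=\delta_r\cdot z$, so that $\mathbf w\cdot\delta_r=P(vD_r)$. For a signed measure $\mu$ write $\Pi[\mu]=\int\Pi(\cdot,z')\mu(dz')$. Then $P(v\,\Pi[\mu])=\mu(v)$. The score equation $(P+\Xi)(z/(1+D))=P(z)$ is equivalent to
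\[
D=\Pi[\Xi]-\Pi\big[(D-D^2+D^3-\cdots)(\Xi-DP)\big].
\]
Thus $D_1=\Pi[\Xi]$. With the residual measure $e=\Xi-D_1P$, comparison of degrees gives
\begin{align*}
D_2&=-\Pi[D_1e],\\
D_3&=D_3'+D_3'',\qquad D_3'=\Pi[D_1^2e+D_1D_2P],\qquad D_3''=-\Pi[D_2e],\\
D_4&=\Pi\big[(2D_1D_2-D_3-D_1^3)e+(D_2^2-D_1^2D_2+D_1D_3)P\big].
\end{align*}
Because $\Pi$ is an orthogonal projection, $D_1$ and $e$ are uncorrelated, and
\begin{equation}\label{eq:cov}
\begin{split}
T\,\E^\circ[D_1(z)D_1(z')]&=\Pi(z,z'),\\
T\,\E^\circ[e(\varphi)e(\varphi')]&=P(\varphi\varphi')-\iint\varphi(z)\Pi(z,z')\varphi'(z').
\end{split}
\end{equation}
Consequently $\E^\circ D_1=\E^\circ D_2=0$. This is the cancellation of the bias of order $K^2/T$.

The mean of a cubic form in $\Xi$ is $T^{-2}$ times its value at the unit mass at $z'$, integrated over $P(dz')$. At this unit mass,
\[
D_1=\Pi(\cdot,z'),\qquad e(\varphi)=\varphi(z')-P(D_1\varphi),\qquad D_2=-h(z')D_1+\Pi[D_1^2P],
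\]
and therefore
\[
P(vD_3)=e(vD_1^2)-v(z')D_2(z')+2P(vD_1D_2).
\]
Write $I_k=I_k(v)$. The three terms integrate to $I_1-I_2$, $I_1-I_2$ and $-2(I_3-I_4)$. Hence $\E^\circ P(vD_3)=2J_K/T^2$.

In the mean of $P(vD_4)$, the fourth cumulant contributes $O(\eps^6)$ by \eqref{eq:tree}. The rest is a sum over pairings, in which terms of odd degree in $e$ vanish. Four terms of even degree remain. By \eqref{eq:cov}, their pairings multiplied by $T^2$ are as follows:
\[
\begin{array}{c|c|c|c}
2e(vD_1D_2)&-e(vD_3')&P(vD_2^2)&P(vD_1D_3'')\\ \hline
-2(I_1-I_2)&-(I_1-I_3)+(I_2-I_4)&I_3-I_4&I_3-I_4
\end{array}
\]
Their sum is $-3J_K$. Combining the means and fluctuations with Lemma \ref{lem:exp}, we obtain
\begin{equation}\label{eq:lin}
\int w(\hat\theta-\theta_K)=\frac{\sigma Z_T}{\sqrt T}-\frac{J_K}{T^2}+O(\eps^6),\qquad Z_T\Rightarrow N(0,1).
\end{equation}
Let $\bar w$ be the cell average of $w$. Then
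\[
\int w(\theta_K-\theta^*)=\int w(\theta_K-\bar\theta)+\int(w-\bar w)(\bar\theta-\theta^*)=O(K^{-2}).
\]
This proves \eqref{eq:main} for linear functionals.

\paragraph{The branching ratio.}
By Jentzsch's theorem for strictly positive continuous kernels, $\rho(\theta^*)$ is an algebraically simple eigenvalue of $\KK_{\theta^*}$, and the rest of the spectrum has smaller modulus. The eigenvalue equations show that $\phi$ and $\phi'$ are Lipschitz, and hence so is $w$.

Put $E=\KK_{\hat\theta}-\KK_{\theta^*}$, whose operator norm tends to zero in probability. The perturbed leading eigenvalue is then real, simple and dominant. Taking the Schur complement with respect to the spectral projection onto $\phi$ gives
\begin{equation}\label{eq:pert}
\rho(\hat\theta)-\rho(\theta^*)=\int w(\hat\theta-\theta^*)+O\big(\norm{E\phi}_2\norm{E^*\phi'}_2\big).
\end{equation}
Up to $T^{-2}$, the difference $\hat\theta-\theta^*$ is the sum of three parts: $\theta_K-\theta^*$, the mean $b=\sum_{r\le R}\E\delta_r$, and the centred part $\sum_{r\le R}(\delta_r-\E\delta_r)$. We bound their contributions to $\norm{E\phi}_2^2$.

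The first contributes $O(K^{-2})$. For the second, the bounds on means above are uniform over $\norm w_\infty\le1$, so $\norm b_1\lesssim\eps^2/K+\eps^4$. Lemma \ref{lem:diag}(a) gives $\norm b_\infty\lesssim\eps^2$. Hence $\norm b_2^2\le\norm b_1\norm b_\infty=o(\eps^4)$.

For the third, the value of $\KK_{\delta_r}\phi$ on a cell is $u\cdot\delta_r$, for a vector with $|u|\le C$ and $\norm u\le CK$. Apply Lemma \ref{lem:diag}(a) with one copy of $u$ as the exceptional vertex. The variance of $u\cdot\delta_r$ is then $\lesssim K\eps^{2r}m_*\le K/T$.

The same bounds hold for $E^*\phi'$. The remainder in \eqref{eq:pert} is therefore $O_P(K^{-2})+o_P(\eps^4+T^{-1/2})$, and \eqref{eq:main} follows from \eqref{eq:lin}.

Finally, the gradient of $\psi$ at $\hat\theta$, viewed as a function, converges to $w$ in $L^2$ in probability. For $\rho$ this is the continuity of the eigenfunctions of a simple eigenvalue. Together with \eqref{eq:G} and the Hessian statement of Lemma \ref{lem:exp}, it gives $\hat\sigma^2\to\sigma^2$. \qed

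\begin{proof}[Proof of Corollary \ref{cor:jack}]
The weights $\pi_s=(-1)^{s-1}\binom ns$ satisfy $\sum_s\pi_s=1$ and $\sum_s\pi_ss^j=0$ for $1\le j<n$. Apply Lemma \ref{lem:exp} on each subinterval, where A3 holds with $\eta/2$. The objects $\theta_K,P,G$ are the same for all subintervals.

The average of $\Xi_1$ over $s$ subintervals equals $\Xi_1$ for $[0,T]$, up to an edge term of total mass $O_P(1/T)$. So $\int w\check\theta$ has the same linear term as $\int w\hat\theta$, up to $O_P(1/T)$. The fluctuations of the higher terms are still $o_P(T^{-1/2})$.

By Lemma \ref{lem:diag}(b), the Poisson means on an interval of length $T/s$ are sums of terms $c_j(s/T)^j$ with $j\ge1$. The weights cancel all terms with $j<n$. The mean $b$ of the combined expansion therefore satisfies $\norm b_1\lesssim K/T+\eps^{2n}$, which is $o(T^{-1/2})$ because $2n\eta>1/2$. Also $\norm b_2^2\le\norm b_1\norm b_\infty=o(T^{-1/2})$. Since $K^{-2}=o(T^{-1/2})$, the claim follows for linear functionals, and then for $\rho$ by \eqref{eq:pert}.
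\end{proof}

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

\paragraph{The constant.}
Now write $I_k=I_k(1)$. We have $\int\Pi(z,z')^2P(dz')=h(z)$ and $|\Pi(z,z')|\le(h(z)+h(z'))/2$. Hence $|I_2|\le I_1$, and $I_1/6\le B_K\le I_1$. Since $P(h)=p$, $P(1)=\bar\lambda$ and $h\le CK^2$, we get $p^2/\bar\lambda\le I_1\le CK^4$. This gives the bounds on $B_K$.

\paragraph{The three likelihood ratios.}
In each model put $W=2\{\LL(\hat\theta)-\LL(\theta_K)\}$. By Lemma \ref{lem:diag}(a), for $r\ge3$ the variable $TF_r$ has variance $\lesssim\eps^2/m_*$ and mean $\lesssim T\eps^{2\lceil r/2\rceil}$ in modulus. In the ground and mark models, which we denote by subscripts $g$ and $m$, we have $T\eps^4=K^2/T$. Lemmas \ref{lem:exp} and \ref{lem:quad} thus give
\begin{equation}\label{eq:small}
W_g=1+LK+o_P(K),\qquad W_m=K+o_P(K).
\end{equation}

In the full model $T\eps^4=K^4/T$. The fluctuations of $TF_r$ for $r\ge3$ are $o_P(K)$, and the means for $r\ge5$ are $o(K^4/T)$. For $r=3,4$, Lemma \ref{lem:diag}(b) lets us use Poisson means, with an error $o(K^4/T)$. Expanding $(P+\Xi)(\log(1+D))-P(D)$ in the notation of Appendix \ref{app:clt}, and using $e(D_1D_2)=-P(D_2^2)$, gives
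\[
F_3=-\tfrac12e(D_1^2)-\tfrac16P(D_1^3),\qquad F_4=\tfrac12P(D_2^2)+\tfrac13e(D_1^3)+\tfrac1{12}P(D_1^4).
\]
The rules for cubic forms and pairings used there give
\[
T^2\E^\circ F_3=-\tfrac12(I_1-I_2)-\tfrac16I_2,\qquad T^2\E^\circ F_4=\tfrac12(I_1-I_2)+\tfrac14I_1+O(T^2\eps^6).
\]
The main terms sum to $B_K/2$. Therefore
\begin{equation}\label{eq:full}
W=p+\sqrt{2p}\,Z_T+(1+o(1))B_K/T,\qquad Z_T\Rightarrow N(0,1).
\end{equation}

\paragraph{The separable fit.}
The log-likelihood of a separable step parameter is the ground log-likelihood plus $\sum_n\log f(M_n)$, and the two parts are maximised separately. Let $N$ be the number of observed events and put $\LL_0(x)=N\log x-Tx$. The separable maximum equals
\[
\LL_g(\hat\theta_g)+\LL_m(\hat\theta_m)-\LL_0(N/T).
\]
Let $\theta^\dagger$ be the separable parameter with ground part $\theta_{K,g}$ and mark density $\theta_{K,m}/\bar\lambda$. Then
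\[
\LL(\theta^\dagger)=\LL_g(\theta_{K,g})+\LL_m(\theta_{K,m})-\LL_0(\bar\lambda).
\]
The variance of $N$ is $\lesssim T$ by Lemma \ref{lem:cum}, so $\LL_0(N/T)-\LL_0(\bar\lambda)=o_P(K)$. Equations \eqref{eq:small} and \eqref{eq:full} now yield
\begin{equation}\label{eq:LR}
\mathrm{LR}=d+\sqrt{2d}\,Z_T+(1+o(1))\frac{B_K}T+2\{\LL(\theta_K)-\LL(\theta^\dagger)\},
\end{equation}
where terms that are $o_P(K)$ have been absorbed into $Z_T$.

Suppose that $\theta^*$ is separable, with mark density $f$. Then $\theta_{K,m}/\bar\lambda$ consists of the cell averages of $f$. In each row, the population score $U(\theta^\dagger)$ is therefore $1/K$ times the ground population score at $\theta_{K,g}$, which is zero. So $\theta^\dagger=\theta_K$, and the last term of \eqref{eq:LR} vanishes. The critical value of the test is $d+\sqrt{2d}\,(q_0+o(1))$, where $q_0$ is the corresponding normal quantile. Since $B_K/(T\sqrt{2d})\asymp K^3/T$, part (i) follows.

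For (ii), the constants are uniform, so \eqref{eq:LR} holds along the sequence $\theta_T^*$. Put $\kappa_T=\norm{\theta_K-\theta^\dagger}_2$. As $\theta^\dagger$ is separable and $\norm{\theta_K-\theta^*_T}_2=O(1/K)$, the hypothesis gives $T\kappa_T^2\gg K$.

The coercivity of $H(\theta)$ on the segment from $\theta_K$ to $\theta^\dagger$ shows that $\LL(\theta_K)-\LL(\theta^\dagger)$ has mean at least $cT\kappa_T^2-C$. The logarithm is Lipschitz on $[c,\infty)$. So, by the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}, the contribution of each interval $Q_b$ to this difference has second moment at most $C\kappa_T^2$. Its variance is thus $\lesssim T\kappa_T^2+1$. The last term of \eqref{eq:LR}, divided by $K$, tends to infinity in probability. Since $B_K>0$, the test rejects with probability tending to one. \qed

\end{document}
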